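\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Depth Separations Without a Bound on the Depth:\\
Lower Bounds for Ensembles of Low-Dimensional Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard separations between depth $2$ and depth $3$ compare networks that
differ in more than depth. A hidden neuron of the shallow network sees one
direction of $\R^d$, while the deep network has neurons that see all of them. We
show that this difference alone produces the separation. Consider a sum of $n$
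arbitrary functions, each depending on $r$ linear measurements of the input. An
example is a weighted vote of $n$ networks of any depth, each with $r$ neurons in
its first layer. We prove that for $k\ge d^2$, such a sum cannot even match the
\emph{sign} of $\sin(\pi k\norm{z}^2)$ on the unit ball, away from the sign
changes, unless $n\ge k^{\Omega(d/r)-1}$. The weights are unrestricted. The bound
is superpolynomial for every $r=o(d)$, although a depth $3$ network of width
$O(dk)$ solves the problem. A variant holds for an $O(1)$-Lipschitz target at
constant accuracy, even if a continuous sum is followed by an arbitrary univariate
function. Finally, for the analogous inner product function, classification
becomes easy at $r=d/2$, while approximation still requires exponential size.
\end{abstract}

\section{Introduction}

The best known evidence that a second hidden layer adds expressive power comes
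from oscillating functions of a quadratic form. Eldan and Shamir \cite{ES} used a
function of $\norm{z}$, and Daniely \cite{Dan} used a function of $\inner{x,y}$.
A depth $3$ network of polynomial width approximates these functions by computing
the form in one layer and the oscillation in the next. A depth $2$ network needs
width exponential in the dimension $d$.

Safran, Eldan and Shamir \cite{SES} asked what such results actually separate.
They showed that for Lipschitz radial functions, the hardness comes from the
dimension and the accuracy together. They asked for a separation in which the
Lipschitz constant, the accuracy and the radius of the domain are all constant,
and for a separation on a compact domain with unrestricted weights. Safran,
Reichman and Valiant \cite{SRV} gave the first, assuming exponentially bounded
weights. Safran \cite{Saf} gave the second for ReLU networks, on a domain of
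exponential radius, as part of a hierarchy for all depths. Zhu and Ren \cite{ZR}
reduced the radius to $O(\sqrt d)$ for ReLU networks and to $O(d)$ for sums of
arbitrary ridge functions. Gaussian inputs are treated in \cite{BGO}.

This line of work examines the parameters of the problem. The same question can be
asked about the architectures, which differ in two ways besides their depth:
\begin{itemize}
\item Each hidden neuron of a depth $2$ network depends on one linear measurement
of the input. In the depth $3$ constructions, a neuron in the second layer depends
on $d$ independent measurements.
\item The depth $2$ network must produce the value of the target with a linear
output neuron. The targets of \cite{ES,Dan,SRV} are, up to a small error,
univariate functions of a small depth $2$ network. A suitable nonlinearity at the
output therefore removes these separations. Moreover, a lower bound on the
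approximation error says nothing about the sign of the output, which is all that
a classifier uses.
\end{itemize}
We therefore ask:
\begin{quote}
\emph{Suppose the neurons of a depth $2$ network are replaced by subnetworks of
unlimited depth, size and weights, each reading $r\ll d$ linear measurements of
its choice. Does the separation persist, even if only the sign of the output has
to be correct?}
\end{quote}

\textbf{Our Results.} The answer is positive for every $r=o(d)$. For $k\ge d^2$,
classifying the unit ball by the sign of $\sin(\pi k\norm z^2)$, or of its inner
product analogue, requires $k^{\Omega(d/r)-1}$ subnetworks
(Thm.~\ref{thm:main}). Thus every network of polynomial size for these problems,
whatever its depth, activations and weights, has a hidden neuron that depends on
$\Omega(d)$ independent measurements. If the outputs of the subnetworks are
at most exponential relative to the margin, the bound is $k^{\Omega(d)}$ up to
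$r=\Omega(d)$. We then obtain a bound of $2^{\Omega(d/r)}/d$ in the setting
of \cite{SES}, with constant radius, Lipschitz parameter and accuracy. It allows
an arbitrary output nonlinearity (Thm.~\ref{thm:link}). Finally, the inner
product problem can be classified by $2k$ subnetworks once $r=d/2$. In
contrast, for $k\ge d^{16}$ uniform approximation requires $k^{\Theta(d-r)}$
subnetworks for every $r$ (Thm.~\ref{thm:half}). So hardness of classification
does not follow from hardness of approximation in this model.

The model is the perceptron of order $r$ of Minsky and Papert \cite{MP}, except
that each predicate is real-valued and chooses its own coordinate system. In
approximation theory, the summands are called multivariate ridge functions
\cite{LP,Pin}. Limitations of a single narrow network are well known \cite{Joh},
but sums of such networks are universal, so our question is quantitative.
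Telgarsky \cite{Tel} proved separations for classification in which the depth of
the stronger network grows. At depth $2$, the closest method is the sign-rank
bound of Forster \cite{For}, which handles threshold circuits with small bottom
weights \cite{FKL}. With unrestricted weights, small depth $2$ threshold circuits
can have exponential sign-rank \cite{CM}. Our main technical result
(Thm.~\ref{thm:rank}) shows that the method can be recovered, for general $r$, on
a large set of inputs, at the points where the sign is stable under small
perturbations.

Two limitations should be stated. Our lower bounds concern classifiers that are
correct on all points of the two classes. They do not give a constant error
probability, and they do not imply lower bounds for Boolean circuits. Also, with
unrestricted weights we do not know whether the exponent $d/r$ can be improved to
$d$ when $r$ is a small multiple of $d$.

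\section{Main Results}

We write $B_d$ for the closed Euclidean unit ball in $\R^d$ and $\omega_d$ for its
volume. The letters $c,C$ denote positive universal constants, which may differ
between statements. All proofs are in Sec.~\ref{sec:proofs}.

\begin{definition}
An \emph{$(n,r)$-ensemble} on $\R^d$ is a function
\[
N(z)=\sum_{j=1}^n g_j(W_jz),\qquad W_j\in\R^{r\times d},
\]
where each $g_j:\R^r\to\R$ is Borel measurable and bounded on bounded sets. The
summands are its \emph{members}. It \emph{separates} $S_+$ from $S_-$ if $N>0$ on
$S_+$ and $N<0$ on $S_-$.
\end{definition}

Depth $2$ networks of width $n$ have $r=1$. More generally, take a feedforward
network of any depth whose linear output neuron has $n$ inputs, each connected by
paths to at most $r$ neurons of the first layer. This is an $(n,r)$-ensemble. So
is a layer of $n$ maxout units with $r$ pieces each, and so is a weighted forest
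of oblique decision trees of depth $r$ with $n$ leaves in total. A mixture of $n$
experts with linear softmax gates, each expert reading $r-1$ measurements, has the
same sign as an $(n,r)$-ensemble.

\subsection{Impossibility to Classify with $o(d)$-Dimensional Members}

Throughout, $q$ is one of the quadratic forms
\[
q(z)=\norm z^2,\qquad\text{or}\qquad
q(z)=2\inner{x,y}\ \text{ for $d$ even and }z=(x,y)\in\R^{d/2}\times\R^{d/2}.
\]
For a positive integer $k$, the two classes are
\[
S_\pm=\{z\in B_d:\ \pm\sin(\pi k\,q(z))\ge 1/2\}.
\]

\begin{theorem}\label{thm:main}
The following holds for all sufficiently large $d$, all $k\ge d^2$ and both forms
$q$.
\begin{enumerate}
\item[(i)] There is a depth $3$ ReLU network of width $O(dk)$ and weights $O(k)$,
with values in $[-1,1]$, which equals $\pm1$ on $S_\pm$.
\item[(ii)] If an $(n,r)$-ensemble $N$ separates $S_+$ from $S_-$, then
\[
n\ge k^{cd/r-1}.
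\]
\item[(iii)] If in addition $|N|\ge1$ on $S_+\cup S_-$, and every member is bounded
on $B_d$ by $M\ge2$ in absolute value, then $n\ge k^{cd}/(k\log_2M)^{Cr}$.
\end{enumerate}
\end{theorem}

The radial function with $k=2d^3$ is, up to scaling, the one in
\cite[Thm.~4]{SES}. That theorem gives a lower bound of $2^{\Omega(d\log d)}$ for
approximating it by depth $2$ ReLU networks with exponentially bounded weights.
Part (ii) gives the same bound for every constant $r$, and a bound of
$2^{\Omega(d^\alpha\log d)}$ for $r=d^{1-\alpha}$.

Part (ii) follows from a structure theorem that does not refer to any target. Call
a point \emph{$\rho$-stable} for $N$ if $N$ is positive on the whole closed ball of
radius $\rho$ around it, or negative on that whole ball.

\begin{theorem}\label{thm:rank}
Let $N$ be an $(n,r)$-ensemble on $\R^m\times\R^m$ with $4r<m$, let $0<\rho\le1$,
and put $T=(nm/\rho)^{Cr}$. There are compact convex sets
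$U,V\subset\frac12B_m$, each of volume at least $16^{-m}\omega_m/T$, and a function
$R(x,y)=\sum_{i\le T}a_i(x)b_i(y)$, such that $R$ has the same sign as $N$ at every
$\rho$-stable point of $U\times V$.
\end{theorem}

The difficulty is that the members may grow arbitrarily fast and cancel to
arbitrary precision. Approximating them one at a time then says nothing about the
sign of their sum. Our proof never estimates an individual member. It has four
steps:
\begin{itemize}
\item We prune a ball until all of its sections along the invariant subspaces of
the members, and along their pairwise intersections, are large
(Lemma~\ref{lem:prune}). For $r=1$ this resembles a polytope without small facets.
\item A finite difference identity shows that $|N|$ cannot concentrate at the
corners of this body. We obtain a section in which a small interior disc carries
an $\exp(-\mathrm{poly}(n,m,1/\rho))$ fraction of the mass of $|N|$.
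\item If $N$ is small near some point of every section, then it is small
everywhere (Lemma~\ref{lem:prop}). Hence there is a second section along which
\emph{every} small disc carries such a fraction of the mass.
\item Local averaging preserves stable signs. After averaging, $N$ is within
$2^{-K}$ times its mass of a function of rank $K^{O(r)}$, for a suitable
$K=\mathrm{poly}(n,m,1/\rho)$. This error is too small to change a sign.
\end{itemize}

\subsection{Constant Margin and Arbitrary Output Nonlinearities}

The classes $S_\pm$ are at distance $O(1/k)$. The next theorem makes the distance
constant, and also lets the ensemble apply any univariate function to its output.

\begin{theorem}\label{thm:link}
For all sufficiently large $d$, there are compact sets $A_+,A_-\subset B_d$ at
distance at least $c$, and a depth $3$ ReLU network $f$ with width and weights
$\mathrm{poly}(d)$ which equals $\pm1$ on $A_\pm$, such that the following holds.
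If $N$ is a continuous $(n,r)$-ensemble with $n\le2^{cd/r}/d$, then
$N(A_+)\cap N(A_-)\ne\emptyset$. In particular, for every function $h:\R\to\R$,
\[
\sup_{z\in A_+\cup A_-}|h(N(z))-f(z)|\ge1 .
\]
\end{theorem}

The target is $O(1)$-Lipschitz on $A_+\cup A_-$, and an error of $1$ is no better
than that of the zero function. We obtain the constant distance by appending
coordinates that hold well-separated points and that the deep network ignores.
This device is due to \cite{SRV}.

\subsection{Members that See Half of the Dimensions}

The condition $r=o(d)$ cannot be relaxed to $r\le d/2$ for classification. For
approximation, the threshold is different.

\begin{theorem}\label{thm:half}
\begin{enumerate}
\item[(i)] For $q=2\inner{x,y}$, some $(2k,d/2)$-ensemble separates $S_+$ from
$S_-$. It satisfies the assumptions of Thm.~\ref{thm:main}(iii) with
$M=2^{O(k^4)}$.
\item[(ii)] Let $d$ be sufficiently large, $k\ge d^{16}$ and $1\le r<d$. For both
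forms $q$, the least $n$ for which an $(n,r)$-ensemble approximates $\sin(\pi kq)$
to accuracy $1/4$ uniformly on $B_d$ satisfies
\[
k^{(d-r)/16}\le n\le(Ck)^{d-r}.
\]
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

We use a standard family of mollifiers (see \cite[Ch.~1]{Hor}). Given a dimension
$D$, a radius $t$ and an integer $K\ge1$, let $\varphi_0$ be a product of $D$ copies
of a fixed smooth probability density on $[-1,1]$, each rescaled by
$t/(K\sqrt D)$. Then $\norm{\partial_i\varphi_0}_{L_1}\le C_0K\sqrt D/t$ for every
coordinate $i$, with a universal $C_0\ge1$. The $K$-fold convolution
$\varphi_{t,K}=\varphi_0^{*K}$ is a smooth probability density supported in $tB_D$.
Placing one derivative on each factor gives
\begin{equation}\label{eq:moll}
\norm{\partial_e^K\varphi_{t,K}}_{L_1}\le(C_0KD/t)^K\qquad\text{for every unit vector }e.
\end{equation}

\subsection{Proof of Thm.~\ref{thm:rank}}

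For a set $P$ and a subspace $L$, an \emph{$L$-section} of $P$ is a set
$P\cap(x+L)$ with $x\in P$. Volumes and integrals over a section refer to Lebesgue
measure on $x+L$, and a \emph{disc} in it is a closed ball of $x+L$. A function is
\emph{$L$-invariant} if translations by vectors of $L$ do not change it.

\begin{lemma}\label{lem:prune}
Let $L_1,\dots,L_s$ be nonzero subspaces of $\R^m$. There is a compact convex set
$P\subset\frac14B_m$ with $\vol(P)\ge16^{-m}\omega_m/4$, such that for every $i$,
every $L_i$-section of $P$ has volume at least $16^{-m}\omega_m/(2s)$ and contains a
disc of radius $1/(16sm^2)$.
\end{lemma}

\begin{proof}
Let $\sigma^2=1/(64m)$ and $\lambda=1/(2s)$. For a subspace $L$, let $\gamma_L$ be
the centered Gaussian measure on $L$ with covariance $\sigma^2I$, and let
$\gamma=\gamma_{\R^m}$. The \emph{weight} of an $L$-section is the
$\gamma_L$-measure of its orthogonal projection onto $L$. Let $\pi_i$ be the
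orthogonal projection onto $L_i^\perp$.

Start with $P_0=\frac14B_m$, which has $\gamma(P_0)\ge3/4$ by Markov's inequality.
Cycle through the indices $i=1,\dots,s$ indefinitely. At step $l$, with current
index $i$, obtain $P_{l+1}$ from $P_l$ by deleting all $L_i$-sections of weight less
than $\lambda$. If $P_l$ is compact and convex, then the weight of
$P_l\cap(v+L_i)$ is upper semicontinuous in $v\in L_i^\perp$. It is also
log-concave, since marginals of log-concave functions are log-concave \cite{Pre}.
Hence $P_{l+1}$ is compact and convex.

Step $l$ removes $\gamma$-measure at most
$\lambda\,\gamma_{L_i^\perp}(\pi_iP_l\setminus\pi_iP_{l+1})$. For fixed $i$ these
subsets of $L_i^\perp$ are disjoint, so all steps together remove at most
$s\lambda=1/2$. Thus $P=\bigcap_lP_l$ has $\gamma(P)\ge1/4$. If $x\in P$, then
$P_l\cap(x+L_i)$ has weight at least $\lambda$ for infinitely many $l$. By
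continuity from above, so does $P\cap(x+L_i)$.

The densities of $\gamma$ and of each $\gamma_{L_i}$ are at most
$(2\pi\sigma^2)^{-m/2}\le16^m/\omega_m$, using
$\omega_m\le(2\pi e/m)^{m/2}$. This gives both volume bounds. A slab of width $w$
has Gaussian measure at most $w/(2\sigma)$, so each section has width at least
$2\sigma\lambda$ in every direction of $L_i$. By John's theorem, the section contains
an ellipsoid whose concentric $m$-fold dilation contains the section. The
semi-axes of this ellipsoid are therefore at least
$\sigma\lambda/m\ge1/(16sm^2)$.
\end{proof}

The next lemma removes the members one at a time by taking differences. This
operation is classical for ridge functions \cite{D-S,Pin}. The point here is that
the bound does not depend on the dimensions of the subspaces or on the angles
between them.

\begin{lemma}\label{lem:prop}
Let $Q$ be a convex set of diameter at most $1$ in a Euclidean space $H$, and let
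$0<\epsilon\le1$. Let $G=G_1+\dots+G_n$ map $H$ to a normed space, where $G_i$ is
$L_i$-invariant. Suppose that for every $z\in Q$ and every $i$, there is $p\in Q$
such that $\dist(z-p,L_i)\le\epsilon$ and $\norm G\le\eta$ on the ball of radius
$2n\epsilon$ around $p$. Then $\norm G\le(5/\epsilon)^n\eta$ on $Q$.
\end{lemma}

\begin{proof}
Let $Q_t=\{z+b:z\in Q,\norm b\le t\}$. We show by induction on $n$ that for every
$t\ge0$, if the assumption holds with balls of radius $t+2n\epsilon$, then the
conclusion holds on $Q_t$. For $n=0$ we have $G=0$.

Let $n\ge1$ and $z+b\in Q_t$, and choose $p$ for $z$ and $i=n$. Write $z-p=u+u'$ with
$u\in L_n$ and $u'\perp L_n$, so that $\norm u\le1$ and $\norm{u'}\le\epsilon$. Let
$J=\lceil1/\epsilon\rceil$ and $G'=G(\cdot+u/J)-G$. The last summand cancels, so $G'$
is a sum of $n-1$ functions, invariant under $L_1,\dots,L_{n-1}$ respectively. Around
each of the given centers, $\norm{G'}\le2\eta$ on the ball of radius
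$(t+\epsilon)+2(n-1)\epsilon$. By induction,
$\norm{G'}\le2(5/\epsilon)^{n-1}\eta$ on $Q_{t+\epsilon}$.

The segment from $p'=p+b+u'$ to $z+b=p'+u$ lies in the convex set $Q_{t+\epsilon}$,
and $\norm{G(p')}\le\eta$. Telescoping along it in $J$ steps gives
\[
\norm{G(z+b)}\le\eta+2J(5/\epsilon)^{n-1}\eta\le(5/\epsilon)^n\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rank}]
Write the $j$-th member as $g_j(W_j'x+W_j''y)$, and let
$L_j=\ker W_j'\cap\ker W_j''\subset\R^m$. This subspace has codimension at most $2r$,
and the member is invariant under $L_j^2=L_j\times L_j$. Apply
Lemma~\ref{lem:prune} to the $n^2$ subspaces $L_{ij}=L_i\cap L_j$, which are nonzero
since $4r<m$. Let $P$ be the resulting body and $\Pi=P\times P\subset\frac12B_{2m}$.
Set
\[
h=\frac1{16n^2m^2},\quad \delta=\frac{\rho h}{100nm},\quad
\tau=\frac{\delta}{2eC_0m},\quad \epsilon=\frac\tau{2n},\quad
\Lambda=(5/\epsilon)^n .
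\]
Every $L_j^2$-section of $\Pi$ contains a disc of radius $h$. It therefore contains a
cube of side $\delta$, and has volume at least $\delta^{2m}$. Its volume is at most
$1$, since its diameter is at most $1$.

\medskip\noindent\emph{Step 1: a section with mass in its interior.}
The function
\[
F(z)=\int_\Pi|N(z+\delta w)|\,dw
\]
is continuous. Let $z_*$ maximize it over $\Pi$. If $F(z_*)=0$, then $\Pi$ has no
$\rho$-stable point, and we take $U=V=P$ and $R=0$. So assume $F(z_*)>0$.

For each $j$, let $p_j$ be the center of a disc of radius $h$ in
$\Pi\cap(z_*+L_j^2)$, and put $v_j=(p_j-z_*)/n\in L_j^2$. For
$S\subset\{1,\dots,n\}$, let $v_S=\sum_{j\in S}v_j$. Difference operators commute,
and the one with step $v_j$ annihilates the $j$-th member. Hence
\[
\sum_S(-1)^{|S|}N(z+v_S)=0\quad\text{for all }z,
\qquad\text{and so}\qquad F(z_*)\le\sum_{S\ne\emptyset}F(z_*+v_S).
\]
Choose $S\neq\emptyset$ such that $z_0=z_*+v_S$ satisfies $F(z_0)\ge2^{-n}F(z_*)$, and
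fix $j\in S$ for the rest of the proof. Let $H=z_0+L_j^2$ and $Q=\Pi\cap H$, and let
$D(z,t)$ denote the disc in $H$ with center $z$ and radius $t$. The point $z_0$ is a
convex combination of points of $\Pi$ in which $p_j$ has weight $1/n$. Thus
$D(z_0,h/n)\subset Q$. Shrink $Q$ to
\[
Q'=z_0+(1-1/m)(Q-z_0).
\]
By convexity, $D(z,100\delta)\subset D(z,h/(nm))\subset Q$ for all $z\in Q'$. These
sets are products, $H=H_1\times H_2$ and $Q'=Q_1'\times Q_2'$. Let $\Omega_a$ be the
$10\delta$-neighborhood of $Q_a'$ in $H_a$, and let $\Omega=\Omega_1\times\Omega_2$.

Let $\Pi_u=\Pi\cap(u+L_j^2)$ for $u\perp L_j^2$, and let
$F_u(z)=\int_{\Pi_u}|N(z+\delta w)|\,dw$. Then $F=\int F_u\,du$. Since
$\int_QF\le F(z_*)\le2^nF(z_0)$, there is $u$ with
\begin{equation}\label{eq:slice}
F_u(z_0)>0\qquad\text{and}\qquad\int_QF_u\le2^nF_u(z_0).
\end{equation}
Fix $w_0\in\Pi_u$, and for $z\in H$ define
\[
\tilde N(z)=N(z+\delta w_0),\qquad I(z,t)=\int_{D(z,t)}|\tilde N| .
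\]
For $w\in\Pi_u$, the vector $\delta(w-w_0)$ lies in $L_j^2$ and has norm at most
$\delta$. A change of variables gives $F_u(z_0)\le\delta^{-2m}I(z_0,\delta)$. Also
$\Omega\subset Q+\delta(w-w_0)$, so
$\int_QF_u\ge\vol(\Pi_u)\int_\Omega|\tilde N|\ge\delta^{2m}\int_\Omega|\tilde N|$.
With (\ref{eq:slice}), we get
\begin{equation}\label{eq:doubling}
I(z_0,\delta)>0\qquad\text{and}\qquad
\int_\Omega|\tilde N|\le2^n\delta^{-4m}I(z_0,\delta).
\end{equation}

\medskip\noindent\emph{Step 2: a section with mass near every point.}
Define $G:H\to L_1(\delta B_{2m}\cap L_j^2)$ by $G(z)=\tilde N(z+\cdot)$, so that
$\norm{G(z)}=I(z,\delta)$. This is a sum of $n$ maps, the $i$-th of which is
$L_{ij}^2$-invariant. For the set $Q'$ and $\eta=I(z_0,\delta)/(2\Lambda)$, the
conclusion of Lemma~\ref{lem:prop} fails at $z_0$. So its assumption fails as well.
In particular, for some $i$ there is an $L_{ij}^2$-section $U_0\times V_0$ of $Q'$,
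each point $p$ of which is within $2n\epsilon\le\delta$ of a point where
$\norm G>\eta$. Then $I(p,2\delta)>\eta>0$, and (\ref{eq:doubling}) gives
\begin{equation}\label{eq:remez}
\int_\Omega|\tilde N|\le2^{n+1}\delta^{-4m}\Lambda\,I(p,2\delta)
\qquad\text{for all }p\in U_0\times V_0 .
\end{equation}
Write $L_*=L_{ij}$ for this $i$. Each of $U_0,V_0$ is a copy of an $L_*$-section of
$P$ scaled by $1-1/m$. Hence each has volume at least $16^{-m}\omega_m/(8n^2)$.

\medskip\noindent\emph{Step 3: a low-rank approximation.}
Let $K$ be the least integer with $2^K>2^{n+1}\delta^{-4m}\Lambda^2$. Then $K$ and
$1/\epsilon$ are both at most $(nm/\rho)^{O(1)}$. On the space $L_j$, let $\kappa$ be
the convolution of $\varphi_{\delta,K}$ with the indicator of the ball of radius
$3\delta$. It takes values in $[0,1]$, equals $1$ on the ball of radius $2\delta$, and
vanishes outside the ball of radius $4\delta$. By (\ref{eq:moll}), its $K$-th
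derivative in any unit direction is at most $(C_0Km/\delta)^K$ in absolute value.

Let $\mathcal V$ be the linear space of functions $f=f_1+\dots+f_n$ on $H_2$, where
$f_i$ is Borel, locally bounded and $L_{ij}$-invariant. Give it the seminorm
$\norm f=\int_{\Omega_2}|f|$. Each $L_{ij}$ has codimension at most $2r$ in $L_j$. By
taking an $\epsilon$-net of the projection of $Q_2'$ along each $L_{ij}$, we obtain a
set $Y\subset Q_2'$ of at most $n(3/\epsilon)^{2r}$ points, such that for all
$y\in Q_2'$ and all $i$, some $p\in Y$ has $\dist(y-p,L_{ij})\le\epsilon$.

Let $\mathcal V_0$ consist of those $f\in\mathcal V$ for which all derivatives of
$f*\kappa$ of order less than $K$ vanish on $Y$. The Taylor polynomial of
$f_i*\kappa$ of degree $K-1$ at a point is $L_{ij}$-invariant, so it lies in a fixed
space of dimension at most $K^{2r}$. Therefore $\mathcal V_0$ is the common kernel of
linear functionals $\ell_1,\dots,\ell_{T_0}$ on $\mathcal V$, where
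\[
T_0\le|Y|\cdot nK^{2r}\le n^2(3K/\epsilon)^{2r}\le(nm/\rho)^{O(r)} .
\]
For $f\in\mathcal V_0$, Taylor's theorem shows that within distance
$\tau=2n\epsilon$ of $Y$,
\[
|f*\kappa|\le\frac{\tau^K}{K!}\Big(\frac{C_0Km}{\delta}\Big)^K\norm f\le2^{-K}\norm f .
\]
By Lemma~\ref{lem:prop}, $|f*\kappa|\le\Lambda2^{-K}\norm f$ on all of $Q_2'$.

Fix $y\in Q_2'$. By the Hahn--Banach theorem, the functional $f\mapsto(f*\kappa)(y)$
on $\mathcal V_0$ has an extension to $\mathcal V$ that obeys the same bound. On
$\mathcal V$, the difference between $f\mapsto(f*\kappa)(y)$ and this extension
vanishes on $\mathcal V_0$, so it is a linear combination of the $\ell_a$. Thus there
are numbers $b_a(y)$ with
\begin{equation}\label{eq:HB}
\Big|(f*\kappa)(y)-\sum_{a\le T_0}\ell_a(f)b_a(y)\Big|\le\Lambda2^{-K}\norm f
\qquad\text{for all }f\in\mathcal V .
\end{equation}
For $x\in Q_1'$, the function $f_x(y)=\int_{L_j}\tilde N(x-x',y)\kappa(x')\,dx'$
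belongs to $\mathcal V$ and has $\norm{f_x}\le\int_\Omega|\tilde N|$. Put
\[
\bar N(x,y)=(f_x*\kappa)(y),\qquad R_0(x,y)=\sum_{a\le T_0}\ell_a(f_x)b_a(y).
\]
By (\ref{eq:remez}), (\ref{eq:HB}) and the choice of $K$, we have
$|\bar N(p)-R_0(p)|<I(p,2\delta)$ for all $p\in U_0\times V_0$. Suppose that
$\tilde N$ has a constant nonzero sign on $D(p,6\delta)$. Then $\bar N(p)$ has that
sign and $|\bar N(p)|\ge I(p,2\delta)$. So $R_0(p)$ has that sign too.

\medskip\noindent\emph{Step 4: thickening.}
Let $U=U_0+(\delta B_m\cap L_*^\perp)$ and $V=V_0+(\delta B_m\cap L_*^\perp)$. These
are compact convex subsets of $\frac12B_m$. Since $\dim L_*^\perp\le4r$, their volumes
are at least $(\delta/m)^{4r}16^{-m}\omega_m/(8n^2)$. For $(x,y)\in U\times V$, let
$p$ be its orthogonal projection onto $U_0\times V_0$, and define $R(x,y)=R_0(p)$.
The projection acts on $x$ and $y$ separately, so $R$ has rank at most $T_0$. The set
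$D(p,6\delta)+\delta w_0$ lies within $9\delta<\rho$ of $(x,y)$. Hence if $(x,y)$ is
$\rho$-stable, then $R(x,y)$ has the sign of $N(x,y)$. Taking the constant in the
definition of $T$ large enough completes the proof.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

We need a sign-rank bound for matrices in which some signs are unspecified. It
rests on Forster's theorem \cite{For}: if $a_1,\dots,a_s\in\R^t$ with $s\ge t$, and
every $t$ of these vectors are linearly independent, then there is an invertible
matrix $A$ such that the unit vectors $\hat a_i=Aa_i/\norm{Aa_i}$ satisfy
$\frac1s\sum_i\hat a_i\hat a_i^\top=\frac1tI$.

For a matrix $\Psi$ indexed by finite sets $X\times Y$, let
\[
\disc(\Psi)=\sup\big|\E_{x,y}\,\Psi_{xy}\inner{a_x,b_y}\big| .
\]
Here $x,y$ are independent and uniform, and the supremum is over unit vectors
$a_x,b_y$ in a Euclidean space of any finite dimension.

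\begin{lemma}\label{lem:forster}
Suppose that a real matrix of rank at most $T$ has the same sign as $\Psi$ at every
nonzero entry of $\Psi$. Then for every $\mu\ge0$,
\[
\mu/T\le\disc(\Psi)+\disc(|\Psi|-\mu),
\]
where $|\Psi|-\mu$ is taken entrywise.
\end{lemma}

\begin{proof}
Factor the matrix as $\inner{a_x,b_y}$ in dimension $t=\min\{\lfloor T\rfloor,|X|\}$.
A small perturbation preserves the required signs, puts the $a_x$ in general
position, and makes the $b_y$ nonzero. Apply Forster's matrix $A$ to the $a_x$, apply
$A^{-\top}$ to the $b_y$, and normalize all the vectors. The numbers
$\theta_{xy}=\inner{a_x,b_y}$ then have the required signs, and satisfy
$|\theta_{xy}|\le1$ and $\E\,\theta^2=1/t$. Moreover,
$\theta_{xy}^2=\inner{a_x\otimes a_x,b_y\otimes b_y}$ is again an inner product of unit
vectors. Hence
\[
\disc(\Psi)\ge\E\,|\Psi||\theta|\ge\E\,|\Psi|\theta^2\ge\mu/t-\disc(|\Psi|-\mu).\qedhere
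\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
(i) We use the construction of \cite{ES,Dan}. In suitable orthonormal coordinates,
$q=\sum_i\pm u_i^2$. Replace each $u_i^2$ by its piecewise linear interpolant on
$[-1,1]$ with mesh $1/k$. This gives a depth $2$ ReLU network $\tilde q$ of width
$O(dk)$ with $\pi k|\tilde q-q|\le\pi d/(4k)\le1/4$ on $B_d$. Compose it with a
piecewise linear function $\R\to[-1,1]$ which equals $\pm1$ at every $t\in[-2,2]$ with
$\pm\sin(\pi kt)\ge1/4$. Such a function needs $O(k)$ breakpoints and slopes $O(k)$.

\medskip
(ii) In the radial case, let $m=d$ and $N'(x,y)=N((x+y)/2)$. In the inner product
case, let $m=d/2$ and $N'(x,y)=N(x/2,y/2)$. If $4r\ge m$, the claim is trivial for
$c\le1/8$, so assume $4r<m$. The function $N'$ is an $(n,r)$-ensemble on
$\R^m\times\R^m$. In both cases the substitution maps $B_m\times B_m$ into $B_d$, and
turns $q$ into a function
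\[
q'(x,y)=\alpha(x)+\alpha(y)+\tfrac12\inner{x,y}
\]
which is $2$-Lipschitz on $B_m\times B_m$. Define
\[
\psi(t)=\operatorname{sign}(\sin t)\max\{0,|\sin t|-3/4\},\qquad
\Psi(x,y)=\psi(\pi kq'(x,y)),\qquad\rho=\frac1{30k}.
\]
Every point of $\frac12B_m\times\frac12B_m$ at which $\Psi\ne0$ is $\rho$-stable for
$N'$, and $N'$ has the sign of $\Psi$ there. Let $U,V,R,T$ be given by
Thm.~\ref{thm:rank}. We claim that
\begin{equation}\label{eq:Tlarge}
T\ge k^{d/25}.
\end{equation}
The proof of the claim uses only the volume bounds on $U,V$, the rank bound on $R$,
and the fact that $R$ has the sign of $\Psi$ on $U\times V$ wherever $\Psi\ne0$.

Take a fine cubical grid. Let $U'$ and $V'$ be the unions of the cubes contained in
$U$ and in $V$, and let $X,Y$ be the corresponding sets of centers. For a small enough
mesh, $U'$ and $V'$ have at least half the volume of $U$ and $V$. Given unit vectors
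$a_x,b_y$, extend them to $U',V'$ so that they are constant on each cube. For
$\xi\neq0$, the operator with kernel $e^{2\pi i\xi\inner{x,y}}$ has norm
$|\xi|^{-m/2}$ on $L_2(\R^m)$, by Plancherel's theorem. Apply this to each coordinate
of $a$ and $b$, absorbing the phases that come from $\alpha$, and use Cauchy--Schwarz.
For every integer $l\ne0$, and $x,y$ uniform on $U',V'$, we obtain
\[
\big|\E\,e^{il\pi kq'(x,y)}\inner{a_x,b_y}\big|
\le\frac{(4/k)^{m/2}}{\sqrt{\vol(U')\vol(V')}}
\le2T\Big(\frac{1024\,m}{k}\Big)^{m/2},
\]
where we used $\omega_m\ge m^{-m/2}$.

Let $\mu>0$ be the mean of $|\psi|$ over a period. Both $\psi$ and $|\psi|-\mu$ are
Lipschitz periodic functions of mean zero, so their Fourier series converge absolutely
and have no constant term. Sum the last bound against their Fourier coefficients.
Replacing the averages over cubes by the values at their centers causes an error that
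tends to $0$ with the mesh, uniformly in $a,b$. Lemma~\ref{lem:forster} therefore gives
\[
\mu/T\le CT(1024\,m/k)^{m/2}.
\]
For large $d$ we have $1024\,m/k\le k^{-1/3}$. Since $m\ge d/2$, it follows that
$T^2\ge(\mu/C)k^{d/12}$, which proves (\ref{eq:Tlarge}). Finally,
$T=(30nmk)^{Cr}\le(nk)^{2Cr}$ for $d\ge30$, and so $nk\ge k^{d/(50Cr)}$.

\medskip
(iii) We may assume $n\le k^d$. Keep $N',\Psi,\rho$ as above, and take
$U=V=\frac12B_m$. Let $K=\lceil\log_2(2nM)\rceil$, $\tau=\rho/(4eC_0m)$, and
$\varphi=\varphi_{\rho,K}$ on $\R^{2m}$. At the points of $U\times V$ where
$\Psi\ne0$, the function $N'*\varphi$ has the sign of $\Psi$ and absolute value at
least $1$.

Let $G$ be a member of $N'$. It is invariant under $L\times L$ for a subspace $L$ of
codimension at most $2r$. By (\ref{eq:moll}), the Taylor polynomial of $G*\varphi$ of
degree $K-1$ at any point of $U\times V$ has error at most $2^{-K}M$ within distance
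$\tau$ of that point. By invariance, the same holds within distance $\tau$ modulo
$L\times L$. Partition $U$ into $(C/\tau)^{2r}$ parts whose projections onto $L^\perp$
have diameter at most $\tau/2$, and do the same for $V$. On a product of two parts,
$G*\varphi$ is within $2^{-K}M$ of a polynomial of rank at most $K^{2r}$. Summing over
the parts and the members, $N'*\varphi$ is within $1/2$ on $U\times V$ of a function of
rank at most
\[
T=n(C/\tau)^{4r}K^{2r}\le n(k\log_2M)^{O(r)} .
\]
The claim now follows from (\ref{eq:Tlarge}).
\end{proof}

\subsection{Proof of Thm.~\ref{thm:link}}

We first construct two sets at constant distance that small ensembles cannot
separate. They need not be easy for a deep network.

\begin{lemma}\label{lem:code}
For all sufficiently large $m$, there are compact sets $Z_+,Z_-\subset2B_{2m}$ at
distance at least $2^{-41}$, which are not separated by any $(n,r)$-ensemble with
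$4r<m$ and $(2^{42}nm)^{Cr}\le2^m$. Here $C$ is the constant of Thm.~\ref{thm:rank}.
\end{lemma}

\begin{proof}
Every convex body $U\subset\R^m$ contains an intersection of at most $5^m$ halfspaces
whose volume is at least $4^{-m}\vol(U)$. Indeed,
$\int_U\vol(U\cap(2p-U))\,dp=2^{-m}\vol(U)^2$. So for some $p$, the symmetric body
$E=(U-p)\cap(p-U)$ has volume at least $2^{-m}\vol(U)$. Consider the norm with unit
ball $E$, and take a $\frac12$-net of its dual unit ball with at most $5^m$ elements
$\ell$. The intersection of the halfspaces $\{\ell\le1/2\}$ lies between $E/2$ and $E$.
Its translate by $p$ is as required.

Draw $s=2^{20m}$ independent uniform points $p_1,\dots,p_s$ from $B_m$. With
probability at least $1/2$, all their pairwise distances are at least $2^{-40}$.
Intersections of $5^m$ halfspaces have VC dimension $v=O(m^25^m)$ \cite{BEHW}. The
expected maximal deviation between empirical and true probabilities over this class is
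therefore $O(\sqrt{v/s})=o(2^{-8m})$ \cite[Ch.~8]{Ver}. So we can fix the points so
that they are $2^{-40}$-separated, and every convex body in $B_m$ of volume at least
$2^{-5m}\omega_m$ contains at least $2^{-8m}s=2^{12m}$ of them.

Let $\mathsf H$ be a Hadamard matrix of order $s$, and let $\rho=2^{-42}$. Let $Z_\pm$
be the union of the closed balls of radius $\rho$ around the points $(p_a,p_b)$ with
$\mathsf H_{ab}=\pm1$. Suppose an ensemble as in the statement separates these sets.
Thm.~\ref{thm:rank} applies with $T\le2^m$, so $U$ and $V$ each contain at least
$2^{12m}$ of the points. The corresponding submatrix $\Psi$ of $\mathsf H$ has the
signs of a matrix of rank at most $T$. Since $\mathsf H$ has operator norm $2^{10m}$,
we have $\disc(\Psi)\le2^{10m}/2^{12m}$. Lemma~\ref{lem:forster} with $\mu=1$ gives
$T\ge2^{2m}$, a contradiction.
\end{proof}

We combine these sets with the shells by duality. The relation between additive sign
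representations and marginals is familiar from tomography \cite{FLRS}.

\begin{lemma}\label{lem:dual}
Let $E_+,E_-\subset\R^D$ be disjoint compact sets that no $(n,r)$-ensemble separates.
For any $W_1,\dots,W_n\in\R^{r\times D}$, there are probability measures $\mu_\pm$ on
$E_\pm$ whose images under $W_j$ coincide for every $j$.
\end{lemma}

\begin{proof}
Let $\chi=\pm1$ on $E_\pm$. The functions $\chi(z)\sum_jg_j(W_jz)$, with all $g_j$
continuous, form a subspace of $C(E_+\cup E_-)$. It is disjoint from the open convex
cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, some
nonzero nonnegative measure annihilates this subspace. Its restrictions $\mu_\pm$ to
$E_\pm$ have the same image under each $W_j$. In particular they have the same total
mass, which we normalize to $1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:link}]
Let $m=\lfloor(d-1)/3\rfloor$. We construct the sets in $3B_{3m+1}$. Scaling by $1/3$
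and padding with zeros then places them in $B_d$. Let $S_\pm\subset B_m$ be the radial
classes with $k=m^2$, and let $f_0$ be the network of Thm.~\ref{thm:main}(i). Define
$f(u,z,t)=f_0(u)+2t$ and
\[
A_\pm=\big\{(u,z,t)\in B_m\times2B_{2m}\times\R:\ f(u,z,t)=\pm1,
\ \text{ and }\ (z\in Z_\pm\text{ or }t=\pm1)\big\}.
\]
Two more ReLUs in each layer carry $t$, so $f$ is a depth $3$ network of the required
size. The sets are compact, with $t\in[0,1]$ on $A_+$ and $t\in[-1,0]$ on $A_-$. For a
point of $A_+$ and a point of $A_-$, either their $z$-coordinates lie in $Z_+$ and
$Z_-$, or their $t$-coordinates differ by at least $1$. Thus
$\dist(A_+,A_-)\ge2^{-41}$.

Both sets are connected. For $A_+$, fix $u_0\in S_-$. For each $z\in Z_+$, the sheet
$\{(u,z,(1-f_0(u))/2):u\in B_m\}$ is connected, and it meets the convex set
$\{u_0\}\times2B_{2m}\times\{1\}\subset A_+$. Every other point of $A_+$ has $t=1$, and
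is joined to a sheet by moving $z$ along a segment. The argument for $A_-$ is symmetric.

Let $1\le n\le2^{cd/r}/d$. This forces $r\le cd/\log_2d$. For small $c$ and large $d$,
Thm.~\ref{thm:main}(ii) and Lemma~\ref{lem:code} show that no $(n,r)$-ensemble separates
$S_+$ from $S_-$, or $Z_+$ from $Z_-$. Write
$N(u,z,0)=\sum_jg_j(W_j'u+W_j''z)$. Lemma~\ref{lem:dual} gives measures $\mu_\pm$ on
$S_\pm$ for the matrices $W_j'$, and measures $\nu_\pm$ on $Z_\pm$ for the matrices
$W_j''$. Each $W_j'u+W_j''z$ has the same law under $\mu_+\times\nu_+$ as under
$\mu_-\times\nu_-$. Hence $N(u,z,0)$ has the same mean under both measures. Now
$S_\pm\times Z_\pm\times\{0\}\subset A_\pm$, and $N(A_\pm)$ are compact intervals because
$N$ is continuous. Both intervals contain the common mean.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:half}}

(i) Let $\beta=324k^4$ and $\lambda_l=l+\frac12$, and define
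\[
N(x,y)=4\sum_{l=-k}^{k-1}(-1)^l
\exp\Big(\beta\Big\|x+\frac{18k\lambda_l}{\beta}\,y\Big\|^2-9\lambda_l^2\Big).
\]
Each member depends on $d/2$ linear measurements. With $q=2\inner{x,y}$, the $l$-th
exponent equals
\[
\beta\norm x^2+9(kq)^2-9(kq-\lambda_l)^2+\lambda_l^2\norm y^2/k^2 .
\]
On $B_d$ this is $O(k^4)$, and its last term lies in $[0,1]$. The first two terms
contribute a common factor which is at least $1$. On $S_+\cup S_-$, there is an $l$ in the
range of the sum with $|kq-\lambda_l|\le1/3$, and the correct sign is $(-1)^l$. After the
common factor is removed, this exponential is at least $e^{-1}$. The others sum to at most
$2e\sum_{i\ge0}e^{-(2+3i)^2}<0.11$. Hence $(-1)^lN\ge4(e^{-1}-0.11)>1$.

\medskip
(ii) Both bounds use the classical correspondence between ridge functions and
homogeneous polynomials that vanish on their directions \cite{LP,Pin}.

For the upper bound, Taylor's theorem approximates $\sin(\pi kq)$ to accuracy $1/4$ on
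$B_d$ by a polynomial of degree $K=O(k)$. No nonzero homogeneous polynomial of degree at
most $K$ on $\R^{d-r+1}$ vanishes on all the vectors $(1,a)$ with
$a\in\{0,\dots,K\}^{d-r}$. By duality, every polynomial of degree at most $K$ on that space
is a sum of univariate polynomials in these $(K+1)^{d-r}$ directions. Treating the other
$r-1$ coordinates as coefficients gives a $((K+1)^{d-r},r)$-ensemble.

For the lower bound, let $K=\lceil k^{1/8}\rceil$. Suppose $N$ has accuracy $1/4$ and
\[
n<k^{(d-r)/16}\le(K/d)^{d-r}\le\prod_{i=r}^{d-1}\frac{K+i}{i}
=\binom{d+K-1}{K}\Big/\binom{r+K-1}{K}.
\]
By counting dimensions, some nonzero homogeneous polynomial $p$ of degree $K$ vanishes on
the row space of every $W_j$. It lies in the ideal generated by the linear forms
$\inner{v,\cdot}$ with $v\in\ker W_j$. Hence
\begin{equation}\label{eq:annih}
\int N\cdot p(\partial)\chi=0\qquad\text{for every smooth compactly supported }\chi .
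\end{equation}
Normalize $p$ so that $\max_{B_d}|p|=p(\zeta)=1$ for a unit vector $\zeta$. By Banach's
theorem \cite{Ban}, the symmetric $K$-linear form $\tilde p$ associated with $p$ is also at
most $1$ in absolute value on unit vectors.

Let $\xi=\pi k$, $t=1/(10\sqrt k)$ and $\varphi=\varphi_{t,K}=\varphi_0^{*K}$. Put
$a=\int\norm{\nabla\varphi_0}\le C_0Kd^{3/2}/t$. Since $k\ge d^{16}$, we have
$Ka/\xi=o(1)$ as $d\to\infty$. Expand
\[
p(\partial)\big(e^{i\xi\inner{\zeta,w}}\varphi(w)\big)
=e^{i\xi\inner{\zeta,w}}\sum_{l=0}^K\binom Kl(i\xi)^{K-l}\,
\tilde p(\zeta,\dots,\zeta,\underbrace{\partial,\dots,\partial}_{l})\varphi(w).
\]
Placing the $l$ derivatives on distinct convolution factors shows that
$\tilde p(\zeta,\dots,\zeta,\partial,\dots,\partial)\varphi$ has $L_1$ norm at most $a^l$.
So the sum is $(i\xi)^K(\varphi+\varphi')$, where
$\norm{\varphi'}_{L_1}\le(1+a/\xi)^K-1=o(1)$.

For either form $q$, there is $z_0$ of norm $1/2$ with $\nabla q(z_0)=\zeta$. Since
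$|N|\le5/4$ on $B_d$, (\ref{eq:annih}) gives
\[
\int N(z_0+w)\,e^{i\xi\inner{\zeta,w}}\varphi(w)\,dw=o(1).
\]
On the support of $\varphi$, the function $N(z_0+w)$ is within $1/4+\pi kt^2<0.3$ of
$\sin(\xi q(z_0)+\xi\inner{\zeta,w})$. If we replace $N(z_0+w)$ by this sine, the integral
has absolute value at least
$\frac12-\frac12|\int e^{2i\xi\inner{\zeta,w}}\varphi|\ge\frac12-a/(4\xi)$, by one
integration by parts. Thus $1/2\le0.3+o(1)$, which is false for large $d$. \qed

\begin{thebibliography}{99}\small
\bibitem{Ban} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 1938.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the
Vapnik--Chervonenkis dimension. \emph{J.~ACM}, 1989.
\bibitem{BGO} C.~Bortolotto, F.~Ganacim and R.~I.~Oliveira. Depth separation for neural
networks under Gaussian measure. arXiv:2610.28800.
\bibitem{CM} A.~Chattopadhyay and N.~Mande. A short list of equalities induces large sign
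rank. \emph{FOCS}, 2018.
\bibitem{Dan} A.~Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem{D-S} P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear combinations.
\emph{SIAM J.~Sci.\ Stat.\ Comput.}, 1984.
\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks.
\emph{COLT}, 2016.
\bibitem{FLRS} P.~Fishburn, J.~Lagarias, J.~Reeds and L.~Shepp. Sets uniquely determined by
projections on axes I: Continuous case. \emph{SIAM J.~Appl.\ Math.}, 1990.
\bibitem{For} J.~Forster. A linear lower bound on the unbounded error probabilistic
communication complexity. \emph{J.~Comput.\ Syst.\ Sci.}, 2002.
\bibitem{FKL} J.~Forster, M.~Krause, S.~Lokam, R.~Mubarakzjanov, N.~Schmitt and H.~U.~Simon.
Relations between communication complexity, linear arrangements, and computational
complexity. \emph{FSTTCS}, 2001.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}.
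Springer, 1983.
\bibitem{Joh} J.~Johnson. Deep, skinny neural networks are not universal approximators.
\emph{ICLR}, 2019.
\bibitem{LP} V.~Ya.~Lin and A.~Pinkus. Fundamentality of ridge functions.
\emph{J.~Approx.\ Theory}, 1993.
\bibitem{MP} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem{Pin} A.~Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci.\ Math.\ (Szeged)}, 1973.
\bibitem{Saf} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU
networks. arXiv:2608.23877.
\bibitem{SES} I.~Safran, R.~Eldan and O.~Shamir. Depth separations in neural networks: What is
actually being separated? \emph{COLT}, 2019. arXiv:1904.06984.
\bibitem{SRV} I.~Safran, D.~Reichman and P.~Valiant. Depth separations in neural networks:
Separating the dimension from the accuracy. \emph{COLT}, 2025. arXiv:2402.07248.
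\bibitem{Tel} M.~Telgarsky. Representation benefits of deep feedforward networks.
arXiv:1509.08101.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press,
2018.
\bibitem{ZR} Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product
distributions. arXiv:2612.41251.
\end{thebibliography}

\end{document}
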